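# The Degree Threshold of a Sufficient Descent Conjugate Gradient Algorithm on Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case iteration count of the NPRP⁺ algorithm of Wu, Liu, Xie, and Li, in the form used in their convergence proof, is determined up to logarithmic factors on polynomials of degree $p$. The worst case is taken over all dimensions and all weak Wolfe steps, assuming a bounded level set on which the gradient is $L$-Lipschitz. For gradient tolerance $\epsilon$ and $N=L(f(x_1)-\min f)/\epsilon^2$, the count is $\min\{N+p^2\sqrt N,\,N^2\}$. Thus the algorithm keeps the guarantee of steepest descent up to degree about $N^{1/4}$ and loses it beyond that degree. The lower bound also applies to the six classical conjugate gradient formulas with strong Wolfe steps.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, with gradient $g$. A nonlinear conjugate gradient (CG) method for minimizing $f$ generates

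$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=g(x_k)$. The six classical choices of $\beta_k$ (FR, PRP, HS, DY, CD, and LS) combine a numerator $\|g_k\|^2$ or $g_k^T(g_k-g_{k-1})$ with a denominator $\|g_{k-1}\|^2$, $d_{k-1}^T(g_k-g_{k-1})$, or $-d_{k-1}^Tg_{k-1}$. In particular, $\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2$. For $0<\delta<1/2$ and $\delta<\sigma<1$, a weak Wolfe step is a number $t_k>0$ with

$$f(x_{k+1})-f(x_k)\le\delta t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2}$$

A strong Wolfe step also satisfies $g_{k+1}^Td_k\le-\sigma g_k^Td_k$.

Much of the theory of these methods concerns the conclusion $\liminf\|g_k\|=0$. Al-Baali [1] obtained it for FR with strong Wolfe steps and $\sigma<1/2$. Gilbert and Nocedal [2] obtained it for the nonnegative PRP method under the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$. Wei et al. [3] and Yu et al. [4] damped the FR and PRP formulas so that sufficient descent holds for all step sizes. Wu et al. [5] mixed these two formulas with a fixed weight $\lambda$ and proved convergence of the resulting NPRP⁺ algorithm under (2). They gave no rate. Many of their test problems, including arwhead, dqdrtic, genrose, nondia, quartc, and tridia, are polynomials of low degree, with up to 20000 variables.

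For iteration counts, the benchmark is steepest descent. It reaches $\|g_k\|<\epsilon$ in $O(N)$ iterations, where

$$N=L\,(f(x_1)-\min f)/\epsilon^2$$

and $L$ is a Lipschitz constant of $g$. Cartis et al. [6] showed that the exponent of $\epsilon$ is sharp. The nonconvex CG bounds of Chan-Renous-Legoubin and Royer [7] and of Kimiaei and Babaie-Kafaki [8] rely on restarts or safeguards that control the direction. Das Gupta et al. [9] analyzed unrestarted FR and PRP for strongly convex functions and exact searches. On quadratics, CG can need order $N$ iterations; see Ding et al. [10, Proposition 4.1]. We know of no published result that determines how the worst case of a CG method depends on the degree of the objective.

This paper determines that dependence for NPRP⁺. Assume that the level set is bounded and that $g$ is $L$-Lipschitz on it. Up to logarithmic factors, the worst case over all dimensions and all weak Wolfe steps is as follows.

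| Degree | Iterations |
|---|---|
| $2\le p\le N^{1/4}$ | $N$ |
| $N^{1/4}\le p\le N^{3/4}$ | $p^2\sqrt N$ |
| $p\ge N^{3/4}$ | $N^2$ |

For $p\le N^{1/4-\kappa}$ with fixed $\kappa>0$, the count is $\Theta(N)$, with constants independent of both degree and dimension.

Section 2 gives the formula and two properties that need no line search. Section 3 proves the upper bound. Section 4 constructs the matching examples and shows that the upper bound fails at the endpoint $\lambda=1$.

## 2. The Formula and Its Properties

Fix $0\le\lambda<1$ and $\mu>1$, where $\mu=\mu_2/\mu_1$ in the notation of [5]. The formula is

$$\beta_k=\max\left\{0,\ \frac{\|g_k\|^2-(1-\lambda)|g_k^Tg_{k-1}|}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|^2}\right\}.\tag{3}$$

This is the form used in the convergence proof of [5], equation (35). Display (19) of that paper reads $|g_k^Td_{k-1}|$ in the numerator instead. Our lower bounds hold for both readings. Our upper bound concerns (3), and Proposition 12 shows that it is false for the other reading.

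In this section the step sizes are arbitrary positive numbers, and $\|g_k\|\ge1$ for $1\le k\le K$. Put

$$v_k=\frac{d_k}{\|g_k\|^2},\quad R_k=\|v_k\|,\quad u_k=\frac{v_k}{R_k},\quad a_k=t_k\|g_k\|^2,\quad b_k=\frac{\beta_k}{\beta_k^{\rm FR}}\in[0,1].$$

Then (1) becomes

$$x_{k+1}=x_k+a_kv_k,\qquad v_k=-\frac{g_k}{\|g_k\|^2}+b_kv_{k-1},\qquad v_0=0.\tag{4}$$

The first proposition collects estimates that are essentially in [5].

**Proposition 1.** *Let $c=1-1/\mu$. Then $c\le-g_k^Tv_k\le2$ and $R_k^2\le b_k^2R_{k-1}^2+3$. Moreover, $R_k^2\le3k$ and $\sum_{k<K}(R_k-R_{k+1})_+\le K$.*

*Proof.* Formula (3) gives $\beta_k|g_k^Td_{k-1}|\le\|g_k\|^2/\mu$, so $|g_k^Tv_k+1|\le1/\mu$. By (4),

$$R_k^2=b_k^2R_{k-1}^2+\frac{-2g_k^Tv_k-1}{\|g_k\|^2}\le b_k^2R_{k-1}^2+3.$$

The remaining claims follow from this, $R_1\le1$, and $R_{k+1}\le R_k+1$. ∎

Step $k$ joins $x_k$ to $x_{k+1}$. A *block* is a set $I=\{i,\dots,i'-1\}$ of consecutive steps with $i'\le K$, and its iterates are $x_i,\dots,x_{i'}$. Write

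$$a(I)=\sum_{k\in I}a_k,\qquad \tau_k=\sum_{h<k}a_hR_h,\qquad x_{j,k}=x_j+(\tau_k-\tau_j)u_j.$$

Thus $\tau_k$ is arc length, and $x_{j,k}$ is the point of the $j$th search line that corresponds to $x_k$. The next result quantifies the slow change of direction observed in [2].

**Proposition 2.** *Let the block $I$ have at most $m$ steps, and let $i\le j,k\le i'$.*

1. *One has $\|x_k-x_{i,k}\|\le2m\,a(I)$.*
2. *If also $\sum_{h\in I}(R_h-R_{h+1})_+\le m$, then $\|x_k-x_{j,k}\|\le4m\,a(I)$.*

*Proof.* Let $i\le h\le h'\le i'$. By (4), $v_{h'}=\theta u_h+e$ with $\theta\ge0$ and $\|e\|\le m$. Hence $|R_{h'}-\theta|\le m$ and $R_{h'}\|u_{h'}-u_h\|\le2m$. Under the extra hypothesis, $R_h\le R_{h'}+m$, so $R_h\|u_{h'}-u_h\|\le4m$. Both claims now follow from

$$x_k-x_{j,k}=\pm\sum_h a_hR_h(u_h-u_j),$$

where the sum runs over the steps between $x_j$ and $x_k$. ∎

## 3. Global Complexity

We keep the two assumptions of [5].

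**Assumption A.** The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption B.** For all $x,x'\in\Omega$, one has $\|g(x)-g(x')\|\le L\|x-x'\|$.

**Algorithm 3.**

*Step 0.* Choose $x_1$ and $\epsilon>0$, and set $k=1$.

*Step 1.* Stop if $\|g_k\|<\epsilon$. Otherwise form $d_k$ from (1) and (3).

*Step 2.* Take any step satisfying (2), increase $k$ by one, and return to Step 1.

For $p\ge2$ and $N\ge3$, let $\mathcal K(p,N)$ be the supremum of the integers $K$ for which some run has $\|g_1\|,\dots,\|g_K\|\ge\epsilon$. Here $f$ ranges over polynomials of degree at most $p$, in any dimension, that satisfy Assumptions A and B with $L(f(x_1)-\min f)/\epsilon^2\le N$.

Fix such a run. Replacing $f(x)$ by $L\epsilon^{-2}f(\epsilon x/L)$, we may take $L=\epsilon=1$. In this section $C$ denotes constants that depend only on $\lambda,\mu,\delta,\sigma$. Put $E_k=f(x_1)-f(x_k)$ and $c'=(1-\sigma)c$. Conditions (2), Assumption B, and Proposition 1 give

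$$E_{k+1}-E_k\ge\delta ca_k,\qquad a_kR_k^2\ge(g_{k+1}-g_k)^Tv_k\ge c',\qquad \sum_{k<K}a_k\le CN.\tag{5}$$

Let $x\in\Omega$ with $g(x)\ne0$. While $x-tg(x)$ stays in $\Omega$, the derivative of $f(x-tg(x))$ is at most $-(1-t)\|g(x)\|^2$. The segment therefore stays in $\Omega$ up to $t=1$, and $f$ falls by at least $\|g(x)\|^2/2$. Consequently,

$$\|g\|\le\sqrt{2N}\ \text{ on }\Omega,\qquad \{x:\|x-x_k\|\le E_k/\sqrt{2N}\}\subset\Omega.\tag{6}$$

The second assertion follows from the first by moving outward from $x_k$.

Call step $k<K$ *turning* if $|g_{k+1}^Tg_k|\le\frac12\|g_{k+1}\|\|g_k\|$. A turning step has length

$$a_kR_k\ge\|g_{k+1}-g_k\|\ge1.\tag{7}$$

Let $J$ be the number of turning steps. The following lemma is in the spirit of Property (∗) of [2]. It is the only place where $\lambda<1$ is used.

**Lemma 4.** *One has $K\le2J+CN$.*

*Proof.* Put $a^*=(1-\lambda)c'/48$. By (5), at most $CN$ steps have $a_k>a^*$. Consider a nonturning step with $a_k\le a^*$. Since $\|g_{k+1}\|\le(1+a_kR_k)\|g_k\|$, formula (3) yields

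$$b_{k+1}^2\le b_{k+1}\le1-\frac{1-\lambda}{2(1+a_kR_k)}.$$

Also, by (5),

$$\frac{1+a_kR_k}{R_k^2}\le\frac{a_k}{c'}+a_k\sqrt{\frac{a_k}{c'}}\le\frac{2a_k}{c'}.$$

Proposition 1 now gives $R_{k+1}^2\le R_k^2+3-12$. Every other step has $R_{k+1}^2\le R_k^2+3$. There are therefore at most $K/4$ steps of this kind, and $K-1\le J+K/4+CN$. ∎

The next proof is Crofton's random hyperplane argument, as used for example by Milnor [11].

**Lemma 5.** *Let $H:\mathbb R\to\mathbb R^n$ be a polynomial of degree less than $q$. Suppose that every iterate of a block satisfies $\|g_k-\omega_kH(\tau_k)\|\le1/4$ for some real $\omega_k$. Then the block has at most $6(q-1)$ turning steps.*

*Proof.* The vector $H(\tau_k)$ is nonzero, and its line makes an angle at most $\arcsin(1/4)<\pi/12$ with the line of $g_k$. At a turning step, the lines of $g_k$ and $g_{k+1}$ make an angle at least $\pi/3$. So $H(\tau_k)$ and $H(\tau_{k+1})$ make an angle at least $\pi/6$.

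For a standard Gaussian vector $\xi$, the polynomial $\xi^TH$ therefore has opposite signs at $\tau_k$ and $\tau_{k+1}$ with probability at least $1/6$. It has at most $q-1$ sign changes. Taking expectations finishes the proof. ∎

On a search line the gradient has degree less than $p$. We will use its boundedness at many points to lower this degree locally, after removing a scalar factor.

**Lemma 6.** *Let $S\subset\mathbb R$ be finite with diameter at most $D$, where $D\ge2$, and let $0<\theta\le1$. There is a set $X$ of at most $Cp\theta^{-1}\log D$ points with the following property.*

*Suppose that $[\tau',\tau'']$ has endpoints in $S$, has length at least 1, and misses $X$. For every polynomial $G:\mathbb R\to\mathbb R^n$ of degree less than $p$ and every integer $q\ge1$, there are a scalar function $\omega$ and a polynomial $H$ of degree less than $q$ such that*

$$\|G-\omega H\|\le p\,\theta^q\max_S\|G\|\quad\text{on }S\cap[\tau',\tau''].$$

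*Proof.* If $|S|\le p$, take $X=S$, and the property is vacuous. Otherwise choose Fekete points $z_1,\dots,z_p\in S$, that is, points maximizing $\prod_{i<j}|z_i-z_j|$. By maximality, their Lagrange polynomials $l_i$ satisfy $|l_i|\le1$ on $S$. Let $X$ consist of the points

$$z_i\pm\tfrac14(1+\theta)^\nu,\qquad 1\le i\le p,\quad 0\le\nu\le\lceil\log(4D)/\log(1+\theta)\rceil.$$

For each $i$, the interval $[\tau',\tau'']$ lies between two consecutive such points on one side of $z_i$. Hence $r_i(\tau)=(\tau'-\tau)/(\tau'-z_i)$ satisfies $|r_i|\le\theta$ on the interval.

Put $\omega(\tau)=\prod_i(\tau-z_i)$. The polynomial $l_i(1-r_i^q)$ vanishes at all $p$ nodes, so it is $\omega$ times a polynomial of degree less than $q$. Define $H$ by $\omega H=\sum_iG(z_i)l_i(1-r_i^q)$. Then $G-\omega H=\sum_iG(z_i)l_ir_i^q$, which gives the bound. ∎

**Theorem 7.** *For all integers $p\ge2$, $q\ge1$ and all $N\ge3$,*

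$$\mathcal K(p,N)\le C\min\left\{N^2,\ q^2\big(N+p^2N^{1/2+3/q}\log^3N\big)\right\}.\tag{8}$$

*Proof.* By (7) and Proposition 1, a turning step has $a_k\ge(3K)^{-1/2}$. So $J\le CN\sqrt K$, and Lemma 4 gives $K\le CN^2$. It follows that $\tau_K\le CN^2$. For the second bound we may assume $p\le N\le K$.

We will mark steps by the following rule. Given nonnegative weights on the steps, mark each step at which the integer part of the accumulated weight increases. The number of marks is at most the total weight, and every block without a mark has weight less than 1.

*First marking.* Put $m=(K/(\sqrt N\log N))^{1/2}\ge1$. Mark step 1, and apply the rule to the other steps with weights

$$\frac{1+(R_k-R_{k+1})_+}{m}+\frac{12m\sqrt N}{\delta c}\log\frac{E_{k+1}}{E_k}.$$

We have $E_2\ge\delta cc'$ and $E_K\le N$. With Proposition 1, this bounds the number of marks by $C(K\sqrt N\log N)^{1/2}$. Call the maximal unmarked blocks *long*.

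A long block $I=\{i,\dots,i'-1\}$ satisfies the hypotheses of Proposition 2(2). Since $e^t-1\le2t$ on $[0,1]$, it also satisfies

$$a(I)\le\frac{E_{i'}-E_i}{\delta c}\le\frac{E_i}{6m\sqrt N}.$$

Hence $\|x_k-x_{j,k}\|\le E_k/\sqrt{2N}$, and (6) gives $x_{j,k}\in\Omega$ for all $i\le j,k\le i'$. Each polynomial

$$G_j(\tau)=g\big(x_j+(\tau-\tau_j)u_j\big),\qquad i\le j\le i',$$

therefore has norm at most $\sqrt{2N}$ on the set $S=\{\tau_i,\dots,\tau_{i'}\}$.

*Second marking.* Put $m'=(K/N)^{1/2}$ and use the weights $1/m'+16m'a_k$. By (5), this adds at most $C\sqrt{KN}$ marks.

*Third marking.* In each long block, apply Lemma 6 to $S$ with $D=CN^2$ and $\theta=(8p\sqrt{2N})^{-1/q}$. Mark each step of that block whose interval $[\tau_k,\tau_{k+1}]$ meets $X$. A point of $X$ marks at most two steps, and $\theta^{-1}\le12N^{3/(2q)}$.

The total number of marks is thus

$$M\le C\sqrt K\left(\sqrt N+pN^{1/4+3/(2q)}\log^{3/2}N\right).$$

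Consider a maximal block with no mark of any kind. Let it start at $x_j$, and suppose that it contains a turning step. By the second marking and Proposition 2(1), its iterates satisfy $\|x_k-x_{j,k}\|\le1/8$. Both points lie in $\Omega$, so $\|g_k-G_j(\tau_k)\|\le1/8$.

By (7), the arc length interval of this block has length at least 1. Lemma 6 therefore approximates $G_j$ within $1/8$ at its iterates, and Lemma 5 allows at most $6(q-1)$ turning steps in the block.

There are at most $M$ such blocks, so $J\le6qM$. Substituting this in Lemma 4 and solving for $K$ gives (8). ∎

## 4. Worst-Case Examples

Call a finite FR run $x_1,\dots,x_K$ *orthogonal* if, for all $k<K$,

$$g_{k+1}^Td_k=0,\qquad g_{k+1}^Tg_k=0,\qquad f(x_{k+1})-f(x_k)=\tfrac12t_kg_k^Td_k.\tag{9}$$

Such a run has $g_k^Td_k=-\|g_k\|^2$, and its steps are strong Wolfe steps for all admissible $\delta,\sigma$. Along it, the six classical formulas and both readings of (3) coincide. It is therefore a run of all these methods, and also of the methods PRP⁺, HS⁺, and DYHS compared in [5]. Powell's restart test [12], which monitors $|g_{k+1}^Tg_k|/\|g_{k+1}\|^2$, is never triggered.

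The known quadratic lower bound (compare [10]) comes from such a run. Take

$$f(\xi)=-\xi_1+\tfrac12\sum_{i=1}^n(\xi_i-\xi_{i+1})^2,\qquad \xi_{n+1}=0,$$

and start at the origin. With $t_k=1$, the vector $-g_k$ is the $k$th coordinate vector for $k\le n$. Since $L=4$ and $\min f=-n/2$,

$$\mathcal K(p,N)\ge\lfloor N/2\rfloor.\tag{10}$$

To go further we prescribe a run and then interpolate it, as in [13] and [6]. The difficulty is to keep the degree low. We place the run along a coil whose coordinates already oscillate at many frequencies.

From now until Corollary 11, $N$ is large, $1\le\ell\le\sqrt N$, and constants are absolute. All $o(\cdot)$ estimates are uniform in $\ell$. We identify $\mathbb C$ with $\mathbb R^2$. Put

$$K=\lfloor N^2/\ell^2\rfloor,\qquad W_0=K\ell/\pi,\qquad W=\sqrt N\log N.$$

Choose the integer $s$ so that $T=2^{-s}W_0$ lies in $[N^{3/4}\log N,\,2N^{3/4}\log N)$. Then $1\le s\le C\log N$. With $W_j=W$ for $1\le j\le s$, define

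$$\zeta_j(\tau)=\exp(\mathrm i2^j\tau/W_0),\qquad \Gamma(\tau)=\big(W_j\zeta_j(\tau)\big)_{j=0}^s.$$

The curve $\Gamma$ has period $2K\ell$, and

$$\|\Gamma'\|\le2,\qquad \ell\|\Gamma''\|\le\frac{\ell}{W_0}+\frac{2\ell W}{T^2}=o(K^{-1/2}).\tag{11}$$

**Lemma 8.** *For $1\le k\le K$ there are points $x_k=(\Gamma(k\ell),\eta_k)\in\mathbb C^{s+1}\times\mathbb C^2$, vectors $g_k$, and numbers $f_k$ with*

$$\|\eta_k\|\le C\ell,\qquad \tfrac12\le\|g_k\|\le1,\qquad f_1=0,\qquad 0\le f_k-f_{k+1}\le\ell,\qquad f_K\ge-2N.$$

*The points form an orthogonal run for every function with these values and gradients.*

*Proof.* The chords $\Gamma((k+1)\ell)-\Gamma(k\ell)$ have a common length $\ell'\in[\ell/2,2\ell]$. Their unit directions $\hat u_k$ satisfy

$$\hat u_k^T\hat u_{k+r}=c_r:=\sum_j\pi_j\cos(r\theta_j),$$

where $\pi_j\ge0$, $\sum_j\pi_j=1$, and $\theta_j=2^j\ell/W_0\in(0,\pi/2)$. Hence $2c_1^2-1\le c_2\le2c_1-1\le c_1^2$. By (11), $1-c_1=o(1/K)$.

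Define $\rho_1=1$ and $c_1\rho_k=\rho_{k-1}+1/\rho_{k-1}$. Induction gives $2\le\rho_k^2-\rho_{k-1}^2\le4$, so $k\le\rho_k^2\le4k$ for $k\le K$. For $k\ge3$, put $\chi_k=\rho_{k-2}^2+1-c_2\rho_k\rho_{k-2}$. The recurrence gives $1+\chi_k=A_k+B_k$, where

$$A_k=\frac{c_1^2-c_2}{c_1}\rho_{k-1}\rho_{k-2},\qquad B_k=1-\frac{c_2}{1+\rho_{k-2}^{-2}}.$$

Both sequences are nonnegative and monotone, with $A_k=o(1)$ and $B_k\le\frac12+o(1)$. Thus $\chi_k=\cos\alpha_k$ for some $\alpha_k\in[\pi/2,\pi]$. Since $\sqrt2\cos(\alpha_k/2)=\|(\sqrt{A_k},\sqrt{B_k})\|$, the total variation of $\alpha_k$ is at most $C$.

In $\mathbb C^2$, let $w_1=(1,0)$, $w_2=(0,1)$, and $w_k=e^{\mathrm i\alpha_k}w_{k-2}$. Set $v_0=0$ and $v_k=(\rho_k\hat u_k,w_k)$. By construction,

$$v_k^Tv_{k-1}=\|v_{k-1}\|^2,\qquad v_k^Tv_{k-2}=\|v_{k-2}\|^2.$$

So $e_k=v_k-v_{k-1}$ is orthogonal to $v_{k-1}$ and to $e_{k-1}$, and $2\le\|e_k\|^2\le4$. Define

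$$g_k=-\frac{e_k}{\|e_k\|^2},\quad d_k=\|g_k\|^2v_k,\quad x_{k+1}=x_k+\frac{\ell'}{\rho_k}v_k,\quad f_{k+1}=f_k-\frac{\ell'}{2\rho_k},$$

starting from $x_1=(\Gamma(\ell),0)$ and $f_1=0$. The FR recurrence and (9) hold. Also $f_k-f_{k+1}\le\ell/\sqrt k$, so $f_K\ge-2N$.

Finally, $\eta_k=\ell'\sum_{h<k}w_h/\rho_h$, and for $h\ge3$,

$$\frac{w_h}{\rho_h}=\frac{w_h-w_{h-2}}{\rho_h(1-e^{-\mathrm i\alpha_h})}.$$

The scalar coefficients here have modulus and total variation at most $C$. Summation by parts, separately over even and odd $h$, gives $\|\eta_k\|\le C\ell$. ∎

We next introduce coordinates around the coil. For $x=(z_0,\dots,z_s,\eta)$, put

$$Z_j=z_j/W_j,\qquad \mathcal E_0=|Z_0|^2-1,\qquad \mathcal E_j=Z_j\overline{Z}_{j-1}^{\,2}-1\quad(j\ge1).$$

On $V=\{x:|\mathcal E_j|<1/2\text{ for all }j\}$, define

$$\Lambda_0=\tfrac12\log(1+\mathcal E_0),\qquad \Lambda_j=\log(1+\mathcal E_j)-2\overline{\Lambda}_{j-1},\tag{12}$$

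and set $\tau=W_0\arg Z_0$ and $y=(W_0\Lambda_0,\dots,W_s\Lambda_s,\eta)$. Induction on $j$ shows that

$$Z_j=\zeta_j(\tau)e^{\Lambda_j}.\tag{13}$$

Let $U=\{x\in V:\|y\|<W/10\}$. Conversely, any $\tau$ modulo $2K\ell$ and any $y\in\mathbb R\times\mathbb C^{s+2}$ with $\|y\|<W/10$ determine a point of $U$ through (13), because $e^{0.3}-1<1/2$. So $(\tau,y)$ are coordinates on $U$.

For suitable local branches of the logarithm,

$$y_0+\mathrm i\tau=W_0\log Z_0,\qquad y_j=W\log Z_j-\mathrm i(2^jW/W_0)\tau\quad(j\ge1).$$

By (11), the coordinate map and its inverse have first derivatives of norm at most $C$. The second derivative of the coordinate map has norm at most $C/W$. The point $x_k$ has coordinates $(k\ell,y^k)$, where $y^k=(0,\dots,0,\eta_k)$.

**Lemma 9.** *For each fixed $m>0$ there are polynomial maps $\hat y$ of degree $O(\log N)$ and $\hat\zeta_j$ of degree $O(\log^2N)$, in the real coordinates of $x$, such that:*

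1. *$\|\hat y-y\|\le N^{-m}$ on $V$;*
2. *$\hat y-y$ and $\hat\zeta_j-\zeta_j(\tau)$ have $C^2(U)$ norm at most $N^{-m}$;*
3. *these differences and their first derivatives vanish at every $x_k$.*

*Proof.* Truncate each logarithmic series in (12) after $r$ terms. This defines $\hat\Lambda_j$ and $\hat y$, of degree at most $3r$. Each remainder, with its first two derivatives in $\mathcal E_j$, is $O(r2^{-r})$. The remainders enter $\hat y-y$ linearly, with coefficients at most $2^sW_0\le N^4$. The functions $\mathcal E_j$ have bounded $C^2(U)$ norm.

In view of (13), put $\hat\zeta_j=Z_j\sum_{h=0}^r(-\hat\Lambda_j)^h/h!$. Since $|\Lambda_j|<1/10$ on $U$, a choice $r=O(\log N)$ gives the first two claims. At $x_k$, all $\mathcal E_j$ and $\hat\Lambda_j$ vanish. Every remainder is of at least second order in these quantities, which gives the third claim. ∎

We use three classical facts of approximation theory [14].

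- **Bernstein:** a trigonometric polynomial $P$ of degree $d$ satisfies $\|P'\|_\infty\le d\|P\|_\infty$.
- **Jackson:** there is a nonnegative trigonometric kernel of degree at most $d$ with integral 1 and first absolute moment at most $C/d$.
- **Chebyshev:** a polynomial of degree $d$ bounded by 1 on $[-1,1]$ is bounded by $(2|t|)^d$ for $|t|\ge1$.

**Theorem 10.** *For all large $N$ and all $1\le\ell\le\sqrt N$, there is a polynomial $f$ in $O(\log N)$ variables with*

$$\deg f\le CN^{3/4}\ell^{-1}\log^5N$$

*that has an orthogonal run of length $K=\lfloor N^2/\ell^2\rfloor$ with all $\|g_k\|\ge1/2$. Assumptions A and B hold with $L\le C$, and $f(x_1)-\min f\le CN$.*

*Proof.* We interpolate the data of Lemma 8 in four stages.

*A barrier.* With $m$ in Lemma 9 to be fixed below, let

$$Q(x)=10^3\Big(\|\hat y\|^2/W^2+\sum_j|\mathcal E_j|^2\Big)+\|x\|^2/N^6.$$

This polynomial has degree $O(\log N)$. If $Q(x)\le2$, then $x\in V$ and $\|y\|\le0.045W+1$, so $x\in U$. Thus $Q>2$ outside $U$.

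On $U$, the $C^2$ norm of $Q$ is bounded, $\sum_j|\mathcal E_j|^2\le C\|y\|^2/W^2$, and $\|x\|\le CN^2$. Hence $Q\le1/2$ on

$$U'=\{x\in U:\|y\|^2<N\log N\}.$$

This set contains every $x_k$. For every integer $D\ge N^{1/4}$, the $C^2(U')$ norm of $Q^D$ is at most 1.

*Interpolation.* Let $\phi_0$ be the piecewise linear function of period $2K\ell$ with $\phi_0(k\ell)=f_k$ for $1\le k\le K$. It is 1-Lipschitz and bounded by $2N$. Convolution with a Jackson kernel gives a trigonometric polynomial $\phi$ in $\tau/W_0$, of degree at most $2K$, with

$$|\phi-\phi_0|\le C\ell,\qquad |\phi'|\le1,\qquad |\phi''|\le2\pi/\ell.$$

The last bound is Bernstein's inequality.

Consider the normalized Fejér kernel

$$\Psi(\tau)=\left(\frac{\sin(\pi\tau/\ell)}{2K\sin(\pi\tau/(2K\ell))}\right)^2.$$

It has degree less than $2K$ in $\tau/W_0$. It satisfies $\Psi(0)=1$ and $\Psi'(0)=0$, and has double zeros at the other multiples of $\ell$ in a period. Its $2K$ translates by these multiples sum to 1. Applying Bernstein's inequality to signed sums of the translates gives

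$$\sum_{k=1}^K|\Psi^{(\nu)}(\tau-k\ell)|\le(2\pi/\ell)^\nu,\qquad \nu=0,1,2.\tag{14}$$

On $U$, define

$$F=\phi(\tau)+\|y\|^2+\sum_{k=1}^K\Psi(\tau-k\ell)\left[\xi_k+\xi_k'\frac{\ell}{2\pi}\sin\frac{2\pi\tau}{\ell}+\ell^2\sin\frac{h_k^T(y-y^k)}{\ell^2}\right].$$

At $x_k$, the sum has value $\xi_k$ and gradient $(\xi_k',h_k)$ in the coordinates $(\tau,y)$. Choose these coefficients so that $F+Q^D$ has value $f_k$ and gradient $g_k$ at $x_k$. Since $\|y^k\|\le C\ell$,

$$|\xi_k|\le C\ell^2,\qquad |\xi_k'|+\|h_k\|\le C\ell,$$

with constants independent of $D$. By (14), the derivatives of order $\nu=0,1,2$ of the sum are at most $C\ell^{2-\nu}$. The chain rule then gives, on $U$ and in the variable $x$,

$$\big|F-\|y\|^2\big|\le CN,\qquad \|\nabla F\|\le C(\ell+\|y\|),\qquad \|\nabla^2F\|\le C.\tag{15}$$

*Passage to a polynomial.* The dependence of $F$ on $\tau$ is through the functions $\exp(\mathrm i\nu\tau/W_0)$ with $|\nu|\le4K$. Divide $|\nu|$ by $2^s$ and expand the remainder in binary. This writes each such function as a product of at most $4K/2^s+s=O(T/\ell)$ factors $\zeta_j$ or $\overline\zeta_j$.

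Replace these factors by $\hat\zeta_j$ or its conjugate, and replace $y$ by $\hat y$. The sines involving $y$ have arguments of size $O(W/\ell)$, and $W/\ell\ge\log N$. Replace them by Taylor polynomials of degree $O(W/\ell)$ with $C^2$ error at most $N^{-m}$ on that range. Taking the real part gives a polynomial $\hat F$ of degree at most

$$p_0=\lceil CN^{3/4}\ell^{-1}\log^3N\rceil.$$

We have $|\zeta_j|=1$. The numbers of terms and factors, their coefficients, and their first two derivatives are all bounded by a fixed power of $N$. A sufficiently large absolute $m$ therefore gives $\|\hat F-F\|_{C^2(U)}\le1$.

The interpolation remains exact. By Lemma 9(3), the substitutions for $\zeta_j$ and $y$ preserve values and gradients at $x_k$. Every summand other than the $k$th still has a factor that vanishes there with its gradient. In the $k$th summand, the last sine has argument zero at $x_k$, so its Taylor polynomial has the same value and gradient.

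Hence $f=\hat F+Q^D$ takes exactly the values and gradients of Lemma 8.

*The level set.* The unit ball about $x_1$ lies in $U$, and $|\hat F|\le CN$ on it. Outside $U$ we have $Q>2$ and $\|x\|\le N^3\sqrt Q$. Chebyshev's inequality along lines through $x_1$ gives there

$$|\hat F(x)|\le CN(2\|x-x_1\|)^{p_0}\le Q(x)^{Cp_0\log N}.$$

Since $p_0$ does not depend on $D$, we can choose $D=O(p_0\log N)$ so that $f>0=f(x_1)$ outside $U$. Then $\deg f=O(p_0\log^2N)$, as claimed.

On $U$, (15) gives $f\ge\|y\|^2-CN$. Thus $\min f\ge-CN$, and $\Omega\subset\{x\in U:\|y\|\le C_1\sqrt N\}$ for some constant $C_1$. This proves Assumption A.

The larger tube $\|y\|\le2C_1\sqrt N$ lies in $U'$. On it, $\|\nabla f\|\le C\sqrt N$ and $\|\nabla^2f\|\le C$. If two points of $\Omega$ are within a small constant multiple of $\sqrt N$, the segment between them stays in this tube, and the Hessian bound gives Assumption B for them. For all other pairs, the gradient bound gives it. ∎

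**Corollary 11.** *Fix $0\le\lambda<1$, $\mu>1$, and the Wolfe constants. There is a constant $C$ such that, for all $p\ge2$ and all large $N$,*

$$\frac1C\min\left\{N+\frac{p^2\sqrt N}{\log^{10}N},\ N^2\right\}\le\mathcal K(p,N)\le C\min\left\{N\log^2N+p^2\sqrt N\log^5N,\ N^2\right\}.$$

*The lower bound is attained by orthogonal runs. For each $\kappa>0$, one has $\mathcal K(p,N)=\Theta(N)$ uniformly for $2\le p\le N^{1/4-\kappa}$.*

*Proof.* For the upper bound, take $q=\lceil\log N\rceil$ in (8). For the last claim, take $q=\lceil3/\kappa\rceil$ and use (10).

For the lower bound, let $C_0\ge1$ be the constant of Theorem 10. Put

$$N'=\frac{N}{4C_0^2},\qquad \ell=\max\left\{1,\ \frac{C_0(N')^{3/4}\log^5N'}{p}\right\}.$$

If $\ell\le\sqrt{N'}$, apply Theorem 10 with $N'$ and tolerance $\epsilon=1/2$. It gives $\mathcal K(p,N)\ge\lfloor(N'/\ell)^2\rfloor$, which we combine with (10). If $\ell>\sqrt{N'}$, then $p^2\sqrt N/\log^{10}N=O(N)$, and (10) alone suffices. ∎

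Our last example shows that the term $(1-\lambda)|g_k^Tg_{k-1}|$ is needed for the upper bound. When $g_k^Td_{k-1}=0$, both formula (3) with $\lambda=1$ and the other reading of [5] reduce to FR. The example repeats Powell's slow planar spiral [12] in several wells.

**Proposition 12.** *For every $r>0$ and $0<\delta<1/2$ there is a polynomial on $\mathbb R^2$ with bounded level sets that has the following property. For every small $\epsilon>0$, some FR run starting in a fixed bounded set satisfies (2) and $g_{k+1}^Td_k=0$, and has $\|g_k\|\ge\epsilon$ for all $k\le\epsilon^{-r}$.*

*Proof.* Fix an integer $m>2r+1$. By Hermite interpolation, choose a polynomial $\varphi$ of even degree and positive leading coefficient with

$$\varphi(j)=-j,\qquad \varphi'(j)=0,\qquad \varphi''(j)=1\qquad(0\le j\le m).$$

Let $f(\xi,\eta)=\varphi(\xi)+\eta^2/2$ and $o_j=(j,0)$. Fix $\kappa_1<1<\kappa_2$ with $\kappa_2/\kappa_1\le\min\{2,1/(2\delta)\}$. Choose $0<\varrho\le1/10$ so that the Hessian eigenvalues lie in $[\kappa_1,\kappa_2]$ on each disc $D_j$ of radius $3\varrho$ about $o_j$.

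Suppose that a search ray from outside $D_j$ passes at distance between $\varrho/2$ and $\varrho$ from $o_j$. To *enter* $D_j$ means to step to the minimizer of $f$ on the part of that ray in $D_j$. At this point $\Delta_k=f(x_k)+j$ lies in $[\varrho^2/16,\varrho^2]$. Since $f+j>\varrho^2$ on $\partial D_j$, this minimizer and all later line minimizers in $D_j$ are interior.

The gradient is a local diffeomorphism at $o_0$. We can therefore start near $o_0$ with $\|g_1\|=\epsilon$ and enter $D_1$. Throughout the run,

$$g_k^Tv_k=-1,\qquad R_{k+1}^2=R_k^2+\|g_{k+1}\|^{-2},\qquad R_k\ge1/\epsilon.$$

An entering step from near $o_{j-1}$ lowers $f$ by at least $1/2$, whereas (2) asks for at most $\epsilon$.

Inside $D_j$, take line minimizers. Their step lengths $\ell_k$ satisfy

$$\frac1{\kappa_2R_k}\le\ell_k\le\frac1{\kappa_1R_k},\qquad \frac{\kappa_1\ell_k^2}{2}\le\Delta_k-\Delta_{k+1}\le\frac1{2\kappa_1R_k^2}.\tag{16}$$

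These bounds imply (2) and $\|g_{k+1}-g_k\|\le2/R_k\le2\epsilon$. Since $2\kappa_1\Delta_k\le\|g_k\|^2\le2\kappa_2\Delta_k$, they also give

$$\frac{R_{k+1}^2}{R_k^2}\ge1+\frac{\Delta_k-\Delta_{k+1}}{2\Delta_{k+1}}\ge\left(\frac{\Delta_k}{\Delta_{k+1}}\right)^{1/2}.\tag{17}$$

If the run stayed in $D_j$ with $\|g_k\|\ge\epsilon$, then $R_k^2\le k/\epsilon^2$, and the decreases in (16) would not be summable. So there are first indices $k_1$ and $k_2$ in $D_j$ at which $\|g_k\|\le\epsilon^{1/2}$ and $\|g_k\|\le\epsilon^{2/3}$, respectively. Up to $k_2$ we have $\|g_k\|\ge\epsilon^{2/3}/2$, and consecutive gradients in $D_j$ have positive inner product.

The increment $v_k-v_{k-1}=-g_k/\|g_k\|^2$ is orthogonal to $v_{k-1}$. The planar vector $v_k$ therefore keeps turning in the same sense, by the angles

$$\arcsin\frac1{R_k\|g_k\|}=O(\epsilon^{1/3}).$$

Between $k_1$ and $k_2$, these angles add up to at least

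$$\frac12\sum_{k=k_1}^{k_2-1}\frac{\|g_{k+1}-g_k\|}{\|g_k\|}\ge\frac14\log\frac{\|g_{k_1}\|}{\|g_{k_2}\|},$$

which tends to infinity as $\epsilon\to0$. In this range $\Delta_k\le\epsilon$, so $x_k$ is close to $o_j$. If $j<m$, one of these search rays thus allows the run to enter $D_{j+1}$, and we take that step.

By (17), each completed visit multiplies $R_k^2$ by at least $\varrho\epsilon^{-1/2}/4$. On entering $D_m$,

$$R_k^2\ge\epsilon^{-2}\big(\varrho\epsilon^{-1/2}/4\big)^{m-1}.$$

By (16), halving $\Delta_k$ then takes at least $\varrho^2R_k^2/32$ steps. This exceeds $\epsilon^{-r}$ for small $\epsilon$, and all gradients before that time have norm at least $\epsilon$. ∎

In this example $N=O(\epsilon^{-2})$. For $r>4$ it violates both bounds in (8).

## 5. Conclusion

For polynomial objectives under Assumptions A and B, with worst-case weak Wolfe steps, the convergence theorem of [5] can be sharpened as follows.

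1. Formula (3) needs $\Theta(N)$ iterations for $p\le N^{1/4-\kappa}$, with constants independent of degree and dimension.
2. For all degrees, the count is $\min\{N+p^2\sqrt N,N^2\}$ up to logarithmic factors, so the exponent $1/4$ cannot be raised.
3. No choice of $\lambda$, $\mu$, or the Wolfe constants avoids the lower bound, and neither does any formula that agrees with FR on orthogonal runs.
4. At $\lambda=1$, the upper bound fails on a fixed polynomial in two variables.

The powers of the logarithm have not been optimized. The examples use steps that the Wolfe conditions permit; we do not claim that a particular line search routine selects them, and they do not cover methods with periodic restarts.
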